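# Tetrahedral fluctuations and the smoothed number variance of the cubic supersymmetric Sachdev-Ye-Kitaev model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sample-to-sample fluctuations of the smoothed level count $Z={\rm Tr}\,e^{-\beta Q^2}$, where $Q$ is the cubic supercharge of $N$ Majorana fermions with Gaussian couplings. For every fixed $\beta$ we prove that, once the dependence on the overall width of the spectrum is removed, the relative fluctuation of $Z$ is asymptotically Gaussian on the scale $1/N$. It is carried by two quartic invariants of the couplings, a pillow and a tetrahedron. We then let $\beta\to\infty$, after $N\to\infty$. The amplitudes of the width and of the pillow vanish, while that of the tetrahedron has a nonzero limit, which we compute. In this order of limits, and with the width removed, the variance of a count with mean $L$ is $\Gamma(2/3)^6L^2/(2\pi^2N^2)$. The power $N^{-2}$ is the one found numerically near zero energy by García-García, Jia and Verbaarschot, and scale fluctuations do not produce it. The proof includes a derivation of the Schwinger-Dyson equations of the model at all temperatures and of their superconformal limit.

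## I. Introduction

Random matrix spectra are rigid: the variance of the number of levels in a window holding $L$ levels on average grows like $\log L$. In a physical system this holds only below the Thouless energy [1]. What happens above it depends on the structure of the Hamiltonian.

García-García, Jia and Verbaarschot [2] examined this question for the supersymmetric version [3] of the Sachdev-Ye-Kitaev (SYK) model [4], with a supercharge of degree $q=3$. Near zero energy they observed random matrix statistics for about $N$ levels. Beyond that they found a number variance $c_ML^2$, with $c_M\approx\pi/(4N^2)$.

For even $q$, quadratic growth is attributed to fluctuations of the overall scale of the couplings [5–7]. These give a coefficient $\frac12\binom Nq^{-1}$. For $q=3$ this is $3/N^3$, one power of $N$ smaller than observed. Further fluctuation modes are labelled by $O(N)$ invariants of the couplings [8], and Ref. [9] gives non-rigorous diagrammatic rules for such sample dependence.

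The rigorous results closest to ours are the following. Feng, Tian and Wei proved a central limit theorem for fixed test functions of the normalized spectrum [10]. For even $q$, the free energy was obtained at high temperature in Ref. [11] and at all temperatures by He [12]. A central limit theorem for the partition function, again for even $q$ and at high temperature, was proved in Ref. [13]. The fluctuation identified there is that of the scale.

Two questions remain. Which property of the couplings moves the number of low-lying levels of the supercharge, and by how much? We answer them for thermal windows, with $N\to\infty$ taken before the low temperature limit. The relevant invariant is the tetrahedron, and its coefficient is fixed by a superconformal Ward identity. We do not prove random matrix statistics on the scale of the level spacing.

Section II defines the model and states the results. Section III proves large $N$ factorization, section IV treats fixed temperature, and section V takes the low temperature limit. Section VI compares with Ref. [2]. Appendix A contains two operator estimates and Appendix B constructs the zero temperature propagator.

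## II. Model, Schwinger-Dyson equations and results

### A. The model

Let $N$ be even and $\{\psi_i,\psi_j\}=\delta_{ij}$. In the normalization of Ref. [3],

$$Q=\sum_{i<j<k}J_{ijk}\Gamma_{ijk},\qquad \Gamma_{ijk}=i\psi_i\psi_j\psi_k,\qquad H=Q^2. \tag{1}$$

The $J_{ijk}$ are independent centered Gaussians of variance $\sigma_0^2=2/N^2$. Both $J$ and $\Gamma$ are extended to totally antisymmetric tensors. The width of the spectrum is fixed by $|J|^2=\sum_{i<j<k}J_{ijk}^2$, since the normalized trace of $Q^2$ is $|J|^2/8$. We define

$$Z={\rm Tr}\,e^{-\beta Q^2},\qquad L=\mathbb EZ,\qquad \delta Z=Z-\mathbb E\big[Z\,\big|\,|J|\big],\qquad \Sigma^2=\mathbb E(\delta Z)^2. \tag{2}$$

Thus $\Sigma^2$ is the number variance for a Gaussian window centered at zero, with the width removed.

A *tetrahedron* is a set of four triples of the form $abc,\,ade,\,bdf,\,cef$. A *pillow* is one of the form $iab,\,jab,\,jcd,\,icd$. In both cases the six indices are distinct, so there are asymptotically $N^6/24$ tetrahedra and $N^6/16$ pillows. The four $\Gamma_A$ of a tetrahedron commute, and their product is $\epsilon/64$ with $\epsilon=\pm1$. With $x=J/\sigma_0$, put

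$$X_T=\frac{\sqrt{24}}{N^3}\sum_{\rm tetrahedra}\epsilon\,x_Ax_Bx_Cx_D,\qquad X_P=\frac4{N^3}\sum_{\rm pillows}x_{iab}x_{jab}x_{jcd}x_{icd}. \tag{3}$$

### B. The Schwinger-Dyson equations

A *thermal pair* $(G,B)$ consists of two bounded functions on $[0,\beta]$, each a positive mixture of the functions $\cosh x(\tau-\beta/2)$, with $G(0)=1/2$. We extend $G$ antiperiodically and $B$ periodically, and set

$$D=\delta-B,\qquad \Pi=G^2,\qquad \Lambda=2BG,$$

where $\delta$ is the periodic delta function.

Let $R=\beta/\pi$ and $\omega_n=n/R$ for $n\in\mathbb Z$. For odd $n$, let $g_n$ and $\Lambda_n$ be the integrals of $G$ and $\Lambda$ against $\sin\omega_n\tau$ over one period. For even $n$, let $d_n$ and $\Pi_n$ be the integrals of $D$ and $\Pi$ against $\cos\omega_n\tau$. The equations of Ref. [3] are

$$g_n(\omega_n+\Lambda_n)=1,\qquad d_n(1+\Pi_n)=1. \tag{4}$$

A thermal pair solving them has $0<\omega_ng_n\le1$ and $0<d_n\le1$. Writing $G_{12}=G(\tau_1-\tau_2)$ and so on, we attach to it three amplitudes:

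$$\begin{aligned}
a&=\beta\Big(\frac14-3\int_0^\beta BG^2\Big),\\
p&=\sum_{n\ \rm even}(1-d_n)^2-\sum_{n\ \rm odd}(1-\omega_ng_n)^2,\\
w&=3\int_{[0,\beta]^4}D_{13}D_{24}\,G_{12}G_{23}G_{34}G_{41}.
\end{aligned} \tag{5}$$

### C. Results

**Theorem 1.** *Fix $\beta>0$. Exactly one thermal pair solves (4). As $N\to\infty$ through even integers,*

$$\frac{{\rm Var}\,Z}{L^2}=\frac{a^2+o(1)}{3N},\qquad N\,\frac{\delta Z}L=\sqrt{\tfrac23}\,w\,X_T+p\,X_P+o(1), \tag{6}$$

*where the last error tends to zero in mean square. The pair $(X_T,X_P)$ converges in law to two independent standard Gaussians.*

**Theorem 2.** *As $\beta\to\infty$,*

$$a\to0,\qquad p\to0,\qquad w\to\frac{\sqrt3\,\Gamma(2/3)^3}{2\pi}. \tag{7}$$

*Consequently*

$$\lim_{\beta\to\infty}\lim_{N\to\infty}N^2\,\frac{\Sigma^2}{L^2}=\frac{\Gamma(2/3)^6}{2\pi^2}=0.3123\ldots \tag{8}$$

### D. Uniqueness and stability

Let $(G,B)$ be a thermal pair solving (4). Let $(\tilde G,\tilde B)$ be bounded functions, symmetric about $\beta/2$, which satisfy (4) with right-hand sides $1+\varepsilon_n\ne0$. Put $y_n=g_n/\tilde g_n$ for odd $n$ and $y_n=d_n/\tilde d_n$ for even $n$. Pointwise,

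$$(\Lambda-\tilde\Lambda)(G-\tilde G)-(\Pi-\tilde\Pi)(B-\tilde B)=(B+\tilde B)(G-\tilde G)^2.$$

Parseval's identity turns this into

$$\beta\int_0^\beta(B+\tilde B)(G-\tilde G)^2+\sum_n\Big[\frac{(y_n-1)^2}{y_n}+\varepsilon_n(y_n-1)\Big]=0. \tag{9}$$

For two thermal solutions $\varepsilon_n=0$ and $y_n>0$, so they coincide.

## III. Large $N$ factorization

In sections III and IV constants may depend on $\beta$. Put $O_{jk}=\frac i2[\psi_j,\psi_k]$, $b_i=\{Q,\psi_i\}$ and $\chi_{jk}=b_j\psi_k-\psi_jb_k$. Then

$$b_i=\tfrac12\sum_{jk}J_{ijk}O_{jk},\qquad [H,\psi_i]=\tfrac i2\sum_{jk}J_{ijk}\chi_{jk}. \tag{10}$$

Let $\partial_{ijk}$ be the derivative along $Q\to Q+t\Gamma_{ijk}$. For distinct indices,

$$V_{ijk}:=\partial_{ijk}H=b_iO_{jk}-i\psi_i\chi_{jk}=i(b_i\psi_j\psi_k-\psi_ib_j\psi_k+\psi_i\psi_jb_k). \tag{11}$$

For general indices $V$ is the antisymmetrization of the last expression.

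For an $N$-tuple of operators $X$, define $X(z)=e^{izH}Xe^{-izH}$ and

$$\|X\|_\bullet^2=N^{-1}\max\Big(\Big\|\sum_iX_i^*X_i\Big\|,\Big\|\sum_iX_iX_i^*\Big\|\Big).$$

A *contraction* of order $m$ is $N^{-m}\sum_{i_1,\dots,i_m}$ of a word in letters $\psi_i(t)$ and $b_i(t)$ in which each label occurs twice. Read from the right, the first occurrence of a label acts as a column operator and the second as a row operator. The norm of a contraction is therefore at most the product of the norms $\|\cdot\|_\bullet$ of its letters. Appendix A proves the following.

**Lemma 3.** *Given $K$, there are $C,t_0>0$ and, for large $N$, events $\Omega_N$ of probability at least $1-e^{-KN}$ on which the following hold uniformly.*

*(i) $\|\psi(z)\|_\bullet\le C$ and $\|b(z)\|_\bullet\le C$ for $|{\rm Im}\,z|\le t_0$.*

*(ii) At bounded real times, exchanging two adjacent letters with different labels, with the Fermi sign, changes a contraction by $o(1)$ in norm.*

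Jensen's inequality gives $L\ge2^{N/2}e^{-\beta N/24}$. Every trace below is at most $2^{N/2}(CN(1+|J|))^{O(N^{1/10})}$. We fix $K$ so large that the complement of $\Omega_N$ contributes only exponentially small relative errors, and we write

$$\langle Y\rangle=\mathbb E[1_{\Omega_N}{\rm Tr}\,e^{-\beta H}Y]\big/\mathbb E[1_{\Omega_N}Z].$$

We also need time-ordered contractions. These have blocks of letters at times $-i\tau_1,\dots,-i\tau_r$ with $\beta\ge\tau_1\ge\dots\ge\tau_r\ge0$, followed by a block at real times. By the three-lines theorem, the supremum of the thermal trace over ${\rm Im}\,\tau$ is largest at a vertex of this simplex. There it is the thermal trace of a cyclically permuted real-time contraction. Hence on $\Omega_N$

$$|{\rm Tr}\,e^{-\beta H}Y|\le C^mZ \tag{12}$$

for every such $Y$ of order $m$. By (i), time derivatives are bounded in the same way. Replacing all $\tau_l$ by $\zeta\tau_l$ gives an equicontinuous family of bounded analytic functions on a strip. So limit formulas proved at real times continue to imaginary times.

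**Proposition 4.** *A thermal pair $(G,B)$ solves (4). The expectation of any time-ordered contraction at imaginary times converges to its Wick value. A label carried by two $\psi$'s gives $G$, one carried by two $b$'s gives $B$, and a mixed label gives zero.*

*Proof.* We take limits along a free ultrafilter. Uniqueness will show that the choice does not matter. We identify operator sequences whose difference tends to zero in norm, uniformly on $\Omega_N$.

By (ii), every real-time contraction is a signed product of singlets $S_{XY}(t,t')=N^{-1}\sum_iX_i(t)Y_i(t')$. Singlets commute or anticommute according to their parity. A mixed singlet is odd, so $SS^*+S^*S=0$ and $S=0$. The other singlets generate a separable commutative $C^*$-algebra. On it, $\lim\langle\cdot\rangle$ is the expectation $\mathbf E$ of a probability measure.

Let $P$ be a polynomial in singlets. We use the standard argument that the center of a thermal state is static [14]. By cyclicity of the trace, $\mathbf E[P^*(t)P]$ is bounded and analytic for $-\beta<{\rm Im}\,t<0$. By commutativity its two boundary values agree. It is therefore constant, and $P(t)=P$ almost surely.

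The kernel $S_{XX}$ is continuous and positive definite, so almost surely $S_{XX}(t,t')=\int e^{-ix(t-t')}m_X(dx)$ with $m_X\ge0$. Cyclicity also shows that $\mathbf E[S_{XX}(t,0)P]$ continues to $\mathbf E[S_{XX}(0,t)P]$ at $t-i\beta$. As $P$ is arbitrary, $m_X(-dx)=e^{-\beta x}m_X(dx)$ almost surely. Thus

$$G(\tau)=\int e^{-x\tau}m_\psi(dx),\qquad B(\tau)=\int e^{-x\tau}m_b(dx)$$

is a random thermal pair. A time-ordered contraction followed by $P$ converges to $\mathbf E[P\times\text{Wick value}]$.

Now insert (10) into the first factors of

$$N^{-1}\sum_i\langle b_i(-i\tau)b_iP\rangle,\qquad N^{-1}\sum_i\langle[H,\psi_i](-i\tau)\psi_iP\rangle,$$

and use $\mathbb E[J_{ijk}f]=\sigma_0^2\,\mathbb E[\partial_{ijk}f]$. The prefactor becomes $N^{-3}$, so the resulting terms are contractions.

The derivative of a letter $X_l(t)$ of $P$ is $i\int_0^t[V_{ijk}(t'),X_l(t)]\,dt'+(\partial_{ijk}X_l)(t)$. The commutator drops out by (ii). The other term forces $l\in\{i,j,k\}$ and is $O(1/N)$.

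Differentiating the Boltzmann factors inserts $-\int_0^\beta V_{ijk}$ in time order. Finally $\partial_{ijk}b_i=O_{jk}$ for distinct indices, and $\partial_{ijk}\chi_{jk}=0$. The Wick values of $OO$ and $\chi\chi$ are $\Pi$ and $\Lambda$. Since $P$ is arbitrary, almost surely

$$B(\tau)=\Pi(\tau)-\int_0^\beta\Pi(\tau-\tau')B(\tau')\,d\tau',\qquad G'(\tau)=\int_0^\beta\Lambda(\tau-\tau')G(\tau')\,d\tau'.$$

These are the equations (4). By (9) the pair is deterministic. ∎

## IV. The number variance at fixed temperature

We prove Theorem 1. As in Ref. [13], we expand $Z=\sum_kZ_k$ in Hermite polynomials of the couplings. Odd degrees vanish. Let $\nabla^kZ$ be the tensor of $k$-th derivatives, with $3k$ indices and Euclidean norm $|\cdot|$. Then

$$\mathbb EZ_k^2=\frac{(\sigma_0^2/6)^k}{k!}\,|\mathbb E\nabla^kZ|^2,\qquad \sum_{j\ge k}\frac{j!}{(j-k)!}\,\mathbb EZ_j^2=(\sigma_0^2/6)^k\,\mathbb E|\nabla^kZ|^2. \tag{13}$$

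By Duhamel's formula, $\nabla^kZ$ is a sum over the at most $k!$ ways of splitting the $k$ triples into singles and pairs. A single inserts $-V_A$ and a pair inserts $-\{\Gamma_A,\Gamma_B\}$, each integrated over $[0,\beta]$ in time order. As a tensor, the anticommutator is a fixed combination of two kinds of terms: one Kronecker delta times an antisymmetrized product of four $\psi$'s, and three Kronecker deltas. Each delta joins an index of $A$ to one of $B$.

### A. Degrees up to $N^{1/10}$

The tensor $\mathbb E\nabla^kZ$ is $O(N)$ invariant. By the first fundamental theorem of invariant theory it equals $L\sum_\pi c_\pi\delta_\pi$. Here $\pi$ runs over pairings of the $3k=2m$ indices and $\delta_\pi$ is the corresponding product of Kronecker deltas.

The Gram matrix of the $\delta_\pi$ has positive entries, diagonal $N^m$ and row sums $N(N+2)\cdots(N+2m-2)$. It is therefore $N^m(1+O(m^2/N))$ in operator norm. By (12), the inner product of $\mathbb E\nabla^kZ$ with any $\delta_\pi$ is at most $C^kk!\,N^mL$. There are at most $(3k)^m$ pairings, so (13) gives

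$$\mathbb EZ_k^2\le(Ck^5/N)^{k/2}L^2,\qquad 1\le k\le N^{1/10}. \tag{14}$$

### B. Higher degrees

Here we use that few Majorana strings can have large expectations simultaneously, an idea taken from Ref. [15]. The form we need is proved in Appendix A. A bar denotes entrywise complex conjugation.

**Lemma 5.** *Let $\rho$ be a density matrix commuting with fermion parity, and let $S=\sum_i\psi_i\otimes\bar\psi_i$. Then ${\rm Tr}\,(\rho\otimes\bar\rho)e^{tS}\le(\cosh t)^{N/2}$ for real $t$.*

Take $\rho=e^{-\beta H}/Z$ and $\varrho=\rho\otimes\bar\rho$. For $0<u\le1$ and $j=0,1,2$, the Araki-Lieb-Thirring inequality [16], Lemma 5 and $\|S\|\le N/2$ give the Schatten norm bound

$$\|S^j\varrho^{u/2}\|_{2/u}\le\big({\rm Tr}\,\varrho|S|^{2j/u}\big)^{u/2}\le C\big(N\min(1/u,N)\big)^{j/2}. \tag{15}$$

Fix $k$ and expand the insertions into monomial tensors $U_1,\dots,U_r$. Let $\beta u_1,\dots,\beta u_r$ be the cyclic gaps between their times. The squared norm of the tensor ${\rm Tr}\prod_lU_l\rho^{u_l}$ is ${\rm Tr}\prod_l\mathcal U_l\varrho^{u_l}$, where $\mathcal U_l$ is $U_l\otimes\bar U_l$ summed over its indices.

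For a single, $\mathcal U_l=S^jYS^{2-j}$ with $Y=\sum_ib_i\otimes\bar b_i$, and $\|Y\|\le CN$ on $\Omega_N$. For a pair, $\mathcal U_l$ is $NS^4$ or $N^3$. Give half of each gap to each neighbor and apply Hölder's inequality, using (15) for two factors $S$ of each insertion. The norm of the tensor is at most $C_kN^k\prod_l\min(1/u_l,N)$. Integrating over the times gives

$$|\nabla^kZ|\le C_k(N\log N)^kZ\quad\text{on }\Omega_N.$$

With $k=40$, Eq. (13) bounds the contribution of degrees above $N^{1/10}$ by $N^{-3}\,\mathbb EZ^2$. Together with (14) this first gives $\mathbb EZ^2=O(L^2)$, and then

$$\sum_{k\ge6}\mathbb EZ_k^2=O(N^{-3})L^2. \tag{16}$$

### C. Degrees two and four

For fixed $k$, the Gram estimate shows that $c_\pi$ is the inner product of $\mathbb E\nabla^kZ/(LN^m)$ with $\delta_\pi$, up to $O(1/N)$. Proposition 4 evaluates it. Pairings within a single triple give zero by antisymmetry.

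A Kronecker delta that identifies two different labels costs a factor $1/N$. Hence an anticommutator contributes in only two cases. If $A$ and $B$ share all three labels, it gives $1/4$. If they share exactly one label $i$, write $\Gamma_A=\psi_iO_A$ and $\Gamma_B=\psi_iO_B$; it then gives $O_AO_B$. In this second case it changes the propagator $B$ of $b_i$ into $B-\delta=-D$.

*Width.* For $k=2$ we get $\mathbb E\partial_A^2Z/L\to-\beta/4+3\beta\int BG^2=-a$. Thus $Z_2$ is a function of $|J|$, and $\mathbb EZ_2^2=(a^2+o(1))L^2/(3N)$.

*Pillow.* Use the first form of $V$ in (11). Either all four vertices are of type $bO$ or all are of type $\psi\chi$. The first choice gives $\sum_n(d_n\Pi_n)^2$. The second is a fermion loop and gives $-\sum_n(g_n\Lambda_n)^2$. By (4) the sum is $p$.

*Tetrahedron.* Each vertex has one $b$, so two opposite edges carry $-D$, which can happen in three ways. If they are $AB$ and $CD$, the remaining factor is the Wick value of $O_AO_BO_CO_D$, namely $\pm G_{AC}G_{CB}G_{BD}G_{DA}$.

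To fix the sign, take $G=\frac12{\rm sgn}$ and $\tau_A=\tau_B>\tau_C=\tau_D$. The product of the $G$'s is then $1/16$, while $O_AO_BO_CO_D=4\Gamma_A\Gamma_B\Gamma_C\Gamma_D=\epsilon/16$. So the coefficient is $\epsilon w$.

The only other pairings for $k=4$ are disconnected, and they give a function of $|J|$. In the connected ones, the $O(N^5)$ entries with coinciding labels contribute $O(N^{-3})L^2$ in mean square. Since $\sigma_0^4=4/N^4$, Eqs. (3) and (16) now give (6).

The variables $X_T$ and $X_P$ are orthogonal and their variances tend to one. By the fourth moment theorem [17] they are asymptotically jointly Gaussian if all partial self-contractions of their coefficient tensors tend to zero. It suffices that these tensors, viewed as matrices in any nontrivial way, have operator norm $o(1)$. One triple lies in $O(N^3)$ configurations, two lie in $O(N^2)$, and three lie in $O(1)$. The Schur test bounds the operator norms by $O(1/N)$. This proves Theorem 1. ∎

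## V. The low temperature limit

We prove Theorem 2. Constants are now independent of $\beta$. For $f$ on $(0,\infty)$, write $f^s(\omega)=2\int_0^\infty f\sin\omega\tau\,d\tau$, and define $f^c$ likewise with the cosine. Put

$$c_0=(2\sqrt3\,\pi)^{-1/3},\qquad c_1=\sqrt3\,\Gamma(2/3)\,c_0,\qquad \kappa=7/10.$$

Appendix B proves the following.

**Proposition 6.** *There is a function $F(\tau)=\frac12\int_0^\infty e^{-x\tau}\mu(dx)$, with $\mu$ a probability measure of finite second moment, such that $g^0=F^s$ satisfies*

$$1/g^0=\omega+\big(-(F^2)'\big)^s, \tag{17}$$

*and $|\partial^j(F-c_0\tau^{-1/3})|\le C_j\tau^{-1/3-j}(1+\tau)^{-\kappa}$ for all $j\ge0$.*

It follows that $g^0=c_1\omega^{-2/3}(1+O(\omega^\kappa))$ as $\omega\to0$. Integration by parts shows that $d^0:=\omega g^0$ satisfies $d^0=1-(-F')^c$ and $1/d^0=1+(F^2)^c$.

### A. The superconformal limit

We evaluate the zero temperature solution on the chord:

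$$s(\tau)=R\sin(\tau/R),\qquad \tilde G=F(s),\qquad \tilde B=-F'(s).$$

The functions $f=F,\ F^2,\ -F',\ -(F^2)'$ have the form $c\tau^{-h}+e$ with $h=\frac13,\frac23,\frac43,\frac53$, where $|e^{(j)}|\lesssim\tau^{-h-j}(1+\tau)^{-\kappa}$.

Choose a smooth $\vartheta$, equal to one near zero, with $\vartheta(\theta)+\vartheta(\pi-\theta)=1$ on $[0,\pi]$ and $\vartheta=0$ beyond $\pi$. The thermal transform of $f(s)$ minus the half-line transform of $f$ is the half-line transform of

$$E_f=\vartheta(\tau/R)f(s(\tau))-f(\tau).$$

For the remainder, $|E_e^{(j)}|\lesssim\min(\tau/R,1)^2\tau^{-h-j}(1+\tau)^{-\kappa}$. Split the integral at $\tau=1/\omega_n$ and integrate the outer part by parts four times. For $n\ge1$ the transform of $E_e$ is then $O(n^{-2}\omega_n^{h-1}\min(1,\omega_n)^\kappa)$.

For the pure power we use, by analytic continuation in $h$,

$$\int_0^\pi e^{in\theta}\sin^{-h}\theta\,d\theta=\frac{\pi2^he^{in\pi/2}\,\Gamma(1-h)}{\Gamma(1-\frac h2+\frac n2)\,\Gamma(1-\frac h2-\frac n2)}. \tag{18}$$

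It shows that passing to the circle multiplies the transform of $\tau^{-h}$ by

$$r_h(n)=\Big(\frac n2\Big)^{1-h}\frac{\Gamma(\frac{n+h}2)}{\Gamma(\frac{n+2-h}2)}=1+O(n^{-2}),\qquad r_hr_{2-h}=1.$$

The pure power versions of $g^0,\,1/d^0,\,d^0,\,1/g^0$ equal these functions times $1+O(\omega^\kappa)$, for all $\omega>0$. Hence the four ratios

$$\tilde g_n/g^0,\qquad (1+\tilde\Pi_n)d^0,\qquad \tilde d_n/d^0,\qquad (\omega_n+\tilde\Lambda_n)g^0,$$

evaluated at $\omega_n$, are

$$r_h(n)+O(n^{\kappa-2}R^{-\kappa}),\qquad h=\tfrac13,\tfrac23,\tfrac43,\tfrac53. \tag{19}$$

The mode $n=0$ needs a separate check. For $h=2/3$ and $h=4/3$ we have $\int|E_e|=O(R^{1-h-\kappa})$. For $f=F^2$ the remainder $e$ is integrable, and $1+e^c(\omega)=O(\omega^{\kappa-1/3})$, so $1+2\int e=0$. Let $I_h$ denote (18) at $n=0$. Up to relative errors $O(R^{-\kappa})$,

$$\tilde d_0=-\tfrac13c_0R^{-1/3}I_{4/3},\qquad 1+\tilde\Pi_0=c_0^2R^{1/3}I_{2/3}.$$

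The product of the right-hand sides is one, because $I_{2/3}I_{4/3}=-6\sqrt3\,\pi$.

So in (9) we have $\|\varepsilon\|_{\ell^2}=O(R^{-\kappa})$. For large $R$ also $y_n>0$ and $|\varepsilon_n|\le1/4$. The bracket in (9) is then at least $1/4$ if $y_n>2$, and at least $(y_n-1)^2/4-\varepsilon_n^2$ otherwise. Therefore

$$\|y-1\|_{\ell^2}^2+\beta\int_0^\beta B(G-\tilde G)^2=O(R^{-2\kappa}). \tag{20}$$

In particular, of the two scaling solutions found in Ref. [3], the thermal state selects the supersymmetric one, with fermion dimension $1/6$.

### B. The width and the pillow

Apply the $n=0$ estimate to $f=-F'F^2$. Here $h=2$, $2\int f=1/12$ and $I_2=0$. This gives $\tilde a=O(R^{-\kappa})$. Moreover

$$\beta\int(BG^2-\tilde B\tilde G^2)=-\sum_{n\ \rm even}(y_n-1)\tilde d_n\tilde\Pi_n+\beta\int B(G+\tilde G)(G-\tilde G).$$

Since $1-d^0\lesssim(1+\omega)^{-2}$, the $\ell^2$ norm of $\tilde d_n\tilde\Pi_n=1+\varepsilon_n-\tilde d_n$ is $O(R^{1/2})$. Also $\int B=1-d_0\le1$. By (20) and Cauchy-Schwarz both terms are $O(R^{1/2-\kappa})$, so $a\to0$.

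By (19), each of $d_n$ and $\omega_ng_n$ differs from $d^0(|\omega_n|)$ by $O(|y_n-1|+R^{-1/3}(1+|n|)^{\kappa-2})$. With $u(\omega)=(1-d^0(|\omega|))^2$ it follows that

$$p=\sum_n(-1)^nu(n/R)+O(R^{1/2-\kappa}+R^{-1/3}).$$

The alternating sum is the integral of $u'\in L^1$ against a square wave of mean zero and period $2/R$. It tends to zero, so $p\to0$.

### C. The tetrahedron

We first replace $w$ by $\tilde w$. In frequency space,

$$w=3\beta^{-2}\sum_{n_1+n_3=n_2+n_4}g_{n_1}g_{n_2}g_{n_3}g_{n_4}\,d_{n_1-n_2}d_{n_2-n_3}.$$

The $d_n$ and $\tilde d_n$ are bounded, and $|g_n|,|\tilde g_n|\lesssim\bar g_n:=|\omega_n|^{-2/3}(1+|\omega_n|)^{-1/3}$. Set $\bar g_n=0$ for even $n$. Define convolutions and norms $\|\cdot\|_r$ with the measure $\beta^{-1}\sum_n$. Changing one factor at a time gives

$$|w-\tilde w|\lesssim\sum_n|y_n-1|\,\big[\bar g_n(\bar g*\bar g*\bar g)_n+(\bar g*\bar g)_n^2\big].$$

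By Young's inequality the bracket has $\ell^2$ norm at most

$$\|\bar g\|_{\ell^2}\|\bar g\|_{3/2}^3+\beta^{1/2}\|\bar g\|_{8/5}^4\lesssim R^{2/3}\log^2R.$$

Since $\kappa>2/3$, Eq. (20) gives $w-\tilde w\to0$.

To evaluate $\tilde w$ we use a superconformal Ward identity, in the spirit of the gradient formula for boundary entropy [18]. Extend $F$ to an odd function, so that $F'$ contains a delta function. With $s_{ij}=s(\tau_i-\tau_j)$ we have $\tilde G_{ij}=F(s_{ij})=:F_{ij}$ and $\tilde D_{ij}=F'(s_{ij})=:F'_{ij}$. We derive (21) below for a smooth odd mollification of $F$. It passes to the limit because $F$ and $sF'$ stay bounded and the delta functions lie on disjoint edges.

Let $\Phi=\prod_{i<j}F_{ij}$, and let $M$ be the antisymmetric $4\times4$ matrix $M_{ij}=F'_{ij}/F_{ij}$. Its denominators always cancel against $\Phi$. The function $\Phi\,{\rm Pf}M$ is symmetric in the four times, and its three terms have equal integrals. Thus $\tilde w=\int\Phi\,{\rm Pf}M$.

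Put $v_j=\cos((\tau_j-\tau_4)/R)$. Since $v_4=1$,

$${\rm Pf}M=(Mv)_1M_{23}+(Mv)_2M_{31}+(Mv)_3M_{12}.$$

We have $v_j=v_1\cos((\tau_1-\tau_j)/R)+s_{14}s_{1j}/R^2$. Consequently

$$\Phi\,(Mv)_1=\partial_{\tau_1}(v_1\Phi)+\frac{s_{14}}{R^2}\,\Phi\sum_{j=2}^4\Big(s_{1j}M_{1j}+\frac13\Big).$$

The function $v_1\Phi M_{23}$ is $\beta$-periodic in $\tau_1$, so the derivative integrates to zero. Introduce the violation of scale invariance,

$$\Theta(s)=sF'(s)+\tfrac13F(s)=O\big((1+|s|)^{-1/3-\kappa}\big).$$

The three terms of the Pfaffian contribute equally, and so do $j=2$ and $j=3$. We obtain the exact formula

$$\tilde w=\frac3{R^2}\int s_{14}\,F'_{23}F_{13}F_{24}F_{34}\,\big(2\Theta_{12}F_{14}+F_{12}\Theta_{14}\big). \tag{21}$$

Because $1/3+\kappa>1$, the function $\Theta$ is integrable and $s\Theta$ is bounded. Over one period, $\int F(s)^2d\tau\lesssim R^{1/3}$ and $\int|F'(s)|\,d\tau\lesssim1$. Integrating first over $\tau_1$ and $\tau_4$ bounds the second term of (21) by $CR^{-2}R^{2/3}R$, which tends to zero.

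In the first term, $R^{-1}\int s_{14}F_{14}F_{24}F_{34}\,d\tau_4$ is uniformly bounded. For fixed $\tau_1-\tau_2$ and $\tau_2-\tau_3$ it tends to $\pi c_0^3$. Translation invariance supplies a factor $\beta=\pi R$. By dominated convergence and Parseval's identity,

$$\tilde w\to6\pi^2c_0^3\iint_{\mathbb R^2}\Theta(x)F(x+y)F'(y)\,dx\,dy=6\pi c_0^3\int_0^\infty\Theta^sg^0d^0\,d\omega.$$

Now $\Theta^s=-\partial_\omega d^0+d^0/(3\omega)$ and $g^0=d^0/\omega$. The integrand is therefore the total derivative $-\partial_\omega[(d^0)^3/(3\omega)]$. Only $\omega\to0$ contributes, and the integral is $c_1^3/3$. Hence

$$w\to2\pi c_0^3c_1^3=\frac{\sqrt3\,\Gamma(2/3)^3}{2\pi}.$$

By Theorem 1, $N^2\Sigma^2/L^2\to\frac23w^2+p^2$ at fixed $\beta$. This gives (8) and proves Theorem 2. ∎

## VI. Outlook and conclusions

In the order of limits of (8), two samples of equal width differ in $\log Z$ by about $0.559/N$ times their difference in $X_T$. The low temperature level count thus depends on the couplings through a single quartic invariant. Its coefficient involves only the infrared behavior of the propagator.

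The result also constrains sharp windows. If $n(E)$ counts the eigenvalues of $H$ below $E$, then $Z=\int\beta e^{-\beta E}n(E)\,dE$. By Minkowski's inequality, $\Sigma/L$ is a lower bound for the relative standard deviation of $n(E)$ at fixed width, averaged with the weight $\beta e^{-\beta E}\,\mathbb En(E)/L$.

The comparison with Ref. [2] goes beyond what we have proved, because those data concern microscopic windows at $N=30$ and $34$. If (8) persists there, the quadratic term overtakes the random matrix logarithm at $L\sim N$, up to logarithms. This is the Thouless scaling they report. Their fits give $N^2c_M\approx0.72$, against our limit $0.312$. We have not computed the terms of order $N^{-3}$, which may be substantial at these sizes.

The main open problem is to let $\beta$ grow with $N$. We expect that for sufficiently fast growth the width no longer has to be removed, and the tetrahedron dominates the full variance.

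## Appendix A: Operator estimates

*Proof of Lemma 3.* Consider a forest with $c$ components and $k$ trivalent vertices, all other vertices being leaves. Put an index on each edge, a factor $J$ on each trivalent vertex and a factor $\psi$ on each leaf. Multiply the $\psi$'s in a prescribed order and sum over the indices. Call the resulting operator $Y$.

Let $Y_{\rm cl}$ be the same sum with the $\psi_i$ replaced by independent uniform signs, and with $J$ replaced by the symmetric tensor $\hat J$ that has the same entries for $i<j<k$ and vanishes on repeated indices. Comparing term by term,

$$2^{-N/2}\,\mathbb E\,{\rm Tr}(Y^*Y)^r\le\mathbb EY_{\rm cl}^{2r}.$$

There are $k+2c$ leaves, so $|Y_{\rm cl}|\le N^c(\sqrt N\|\hat J\|)^k$, where $\|\hat J\|$ is the norm as a trilinear form. A net argument gives $\mathbb P(\sqrt N\|\hat J\|>t)\le C^Ne^{-t^2N/C}$. The $L^{6N}$ norm of $\sqrt N\|\hat J\|$ is therefore bounded. For $k\le2N$, take $r=\lceil N/(k+1)\rceil$. By Markov's inequality,

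$$\|Y\|\le C^{k+1}N^c \tag{A1}$$

except with probability $e^{-(K+3)N}$, if $C$ is large enough.

Define $(X\times X')_i=\sum_{jk}J_{ijk}X_jX'_k$. Let $\Omega_N$ be the event that (A1) holds for two families. The first consists of all ordered forests with at most $\sqrt N$ vertices. The second consists of $\sum_iX_i^*X_i$ and $\sum_iX_iX_i^*$, where $X$ is an iterated product of $\psi$'s with at most $N$ factors $J$. For large $N$ these are fewer than $e^{3N}$ conditions.

By (10) and the Leibniz rule, ${\rm ad}_H^n\psi$ and ${\rm ad}_H^nb$ are sums of at most $C^nn!$ iterated products with at most $2n+1$ factors $J$. Their norms $\|\cdot\|_\bullet$ are thus at most $C^{n+1}n!$ while $2n+1\le N$. The identity $\sum_ib_i^2=2H+|J|^2/2$ gives $\|H\|\le CN$, which extends the bound to larger $n$. Summing the Taylor series and conjugating by the real-time evolution proves (i).

The difference in (ii) is analytic and uniformly bounded when all times lie in the strip of (i). Consider a fixed Taylor coefficient at the origin. Each label gives one tree. The graded commutator glues a leaf of one tree to a leaf of another. The coefficient is therefore $N^{-m}$ times a finite sum of forests with $m-1$ components, and it is $O(1/N)$ by (A1). Vitali's theorem, applied to arbitrary matrix elements along arbitrary sequences in $\Omega_N$, gives (ii). ∎

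*Proof of Lemma 5.* Let $\gamma_T$ be the ordered product of $\gamma_i=\sqrt2\psi_i$ over $i\in T$. The quantity to be bounded is

$$\sum_T\cosh^{N-|T|}(t/2)\,\sinh^{|T|}(t/2)\,|\rho(\gamma_T)|^2. \tag{A2}$$

Take mutually anticommuting copies $\gamma^0,\dots,\gamma^m$ and put $\Xi_j^l=i\gamma_j^0\gamma_j^l$. These Hermitian involutions commute for different $j$, and anticommute for equal $j$ and different $l$. Place the copies $l\ge1$ in the even state $\rho'(\gamma_T)=\overline{\rho(\gamma_T)}$, which is $\rho$ composed with reversal of products.

The partial expectation of $\prod_je^{t\Xi_j^l/2}$ over copy $l$ is a positive operator $E$ on copy $0$, and $\rho(E)$ equals (A2). Its power $E^m$ is the partial expectation of $\prod_jU_j$, where $U_j=\prod_le^{t\Xi_j^l/2}$.

By induction on $m$, the operator $U_j^*U_j$ is $\cosh^mt$ plus a linear combination of the $\Xi_j^l$. Its spectrum is nonnegative and symmetric about $\cosh^mt$, so $\|U_j\|^2\le2\cosh^mt$. Hence $\|E\|^m\le(2\cosh^mt)^{N/2}$. Let $m\to\infty$. ∎

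## Appendix B: The zero temperature propagator

We prove Proposition 6.

*Step 1: existence and an upper bound.* For a finite measure $\nu$ on $[0,\infty)$, put $\check\nu(\omega)=\int\omega(\omega^2+x^2)^{-1}\nu(dx)$. This is the sine transform of $\frac12\int e^{-x\tau}\nu(dx)$. By the Nevanlinna representation, the relation $\check\mu=1/(\omega+\check\nu)$ matches finite positive measures $\nu$ with probability measures $\mu$ of finite second moment. That moment equals the mass of $\nu$.

The function $-(F^2)'$ corresponds to a measure of mass $\int x\,d\mu$, and $\eta/(1+\omega)$ corresponds to one of mass $\eta$. Add the latter to the right side of (17), with $0<\eta\le1$. We get a continuous map of the compact convex set of probability measures with $\int x^2d\mu\le4$ into itself. By the Schauder-Tychonoff theorem it has a fixed point. This has no atom at zero, because $\check\mu$ is bounded.

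With $z=\mu(\omega/2,\omega]$ we have $\check\mu\ge z/(2\omega)$ and $(-(F^2)')^s\ge z^2/5$. The product of these two functions is at most one, so $z^3\le10\omega$. Thus $\mu[0,\omega)\lesssim\omega^{1/3}$, uniformly in $\eta$. A limit point as $\eta\to0$ solves (17) and satisfies $|F^{(j)}|\lesssim\tau^{-1/3-j}$.

*Step 2: a linear equation.* Let $F_*=c_0(\tau+8c_0^3)^{-1/3}$, which has the same integral form as $F$. Let $g_*=F_*^s$, and define a bounded completely monotone function $\Lambda_*$ by $1/g_*=\omega+\Lambda_*^s$.

The transforms of $F_*$ and $F_*^2$ are incomplete gamma functions. As $\omega\to0$ in ${\rm Re}\,\omega\ge0$,

$$g_*=c_1\omega^{-2/3}(1+O(\omega)),\qquad \big(-(F_*^2)'\big)^s=\omega^{2/3}/c_1+c\,\omega+O(\omega^{5/3}),$$

with $c$ real. By Stieltjes inversion, the signed measure of $r=\Lambda_*+(F_*^2)'$ has density $O(x^{5/3})$ near zero. So $r$ is bounded, and $r^{(j)}=O(\tau^{-8/3-j})$ at infinity.

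Put $\varphi=F-F_*$ and $U=F+F_*$. Let $m$ be the multiplier $1/(g^0g_*)$, acting on sine transforms. Then $\varphi(0)=0$, and (17) becomes

$$m\varphi-(U\varphi)'=r. \tag{B1}$$

With $\Lambda^0=-(F^2)'$, and odd extensions in the convolution,

$$m(\omega)=\omega^2+\int_{\mathbb R}(1-\cos\omega t)\,k(|t|)\,dt,\qquad k=-(\Lambda^0+\Lambda_*)'+\Lambda^0*\Lambda_*.$$

The convolution equals

$$\int_0^{t/2}\Lambda^0(u)\,[\Lambda_*(t-u)-\Lambda_*(t+u)]\,du-\int_{t/2}^\infty\Lambda^0(u)\Lambda_*(t+u)\,du$$

plus the same expression with the two functions exchanged. Hence $|k|\lesssim t^{-7/3}$ and $|k'|\lesssim t^{-10/3}$.

For bounded $W$, these estimates show that cutting $\varphi$ off smoothly at a large scale $\tau_1$ changes $\int W\varphi\,m\varphi$ by $O(1/\tau_1)$. This justifies treating $\varphi$ as square integrable below. Testing (B1) against $W\varphi$ gives

$$\int_0^\infty W\varphi\,m\varphi+\frac12\int_0^\infty(W'U-WU')\varphi^2=\int_0^\infty W\varphi r. \tag{B2}$$

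*Step 3: convergence.* Take $W=\min(\tau,T)$. We claim that the first term of (B2) is nonnegative. This is an instance of von Neumann's inequality for accretive operators.

Let $A=-\partial_\tau^2$ with the Dirichlet condition at zero. For $\xi$ in its domain,

$${\rm Re}\int W\bar\xi\,A\xi=\int W|\xi'|^2+\tfrac12|\xi(T)|^2\ge0.$$

Taking $\xi=(A+it)^{-1}\varphi$ shows that $\int W\varphi\,A(A^2+t^2)^{-1}\varphi\ge0$ for $t>0$.

Both $g^0$ and $g_*$ map the sector $|\arg\omega|<\pi/4$ into itself. So $m(\sqrt z)$ has positive real part for ${\rm Re}\,z>0$, and it vanishes at $z=0$. By the Herglotz representation it is a positive mixture of $z$ and the functions $z/(z^2+t^2)$ with $t>0$. The claim follows.

The right side of (B2) is bounded uniformly in $T$, so $\int_1^\infty\tau^{-1/3}\varphi^2<\infty$. With the derivative bounds of Step 1 this gives $\tau^{1/3+j}\varphi^{(j)}\to0$ for every $j$. By dominated convergence $t^{7/3}k(t)\to k_\infty$, where $k_\infty|t|^{-7/3}$ is the kernel of the multiplier $\omega^{4/3}/c_1^2$.

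*Step 4: the rate.* Now take $W=(\tau^{-\eta}+T^{-\eta})^{-5/(2\eta)}$ with $\eta$ small. Its local exponent $\alpha=\tau W'/W$ lies in $(0,5/2)$ and satisfies $\tau\alpha'=O(\eta)$. Put $\phi=\sqrt W\varphi$ and $K(\tau,t)=k(|\tau-t|)-k(\tau+t)$. Expanding the quadratic form of $m$ gives

$$\int W\varphi\,m\varphi=\int\phi\,m\phi-\int\frac{\alpha^2\phi^2}{4\tau^2}-\iint K(\tau,t)\Big[\cosh\Big(\tfrac12\log\frac{W(t)}{W(\tau)}\Big)-1\Big]\phi(\tau)\phi(t).$$

The first term is nonnegative. Apply the Schur test to the last term, with test function $t^{1/6}$. We have $|K|\lesssim|\tau-t|^{-7/3}$ near the diagonal and $|K|\lesssim\min(\tau,t)\max(\tau,t)^{-10/3}$ away from it. The last term is therefore at most $\int\tau^{-4/3}\mathcal L(\tau)\phi^2$ in modulus, with $\mathcal L$ bounded.

By dominated convergence, $\mathcal L(\tau)-\ell(\alpha(\tau))\to0$ as $\tau\to\infty$ and $\eta\to0$, uniformly in $T$, where

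$$\ell(\alpha)=k_\infty\int_0^\infty\big(|1-t|^{-7/3}-(1+t)^{-7/3}\big)\big(\cosh(\tfrac\alpha2\log t)-1\big)t^{1/6}dt.$$

The multiplier $\omega^{4/3}/c_1^2$ sends the odd power $\tau^x$ to $\lambda(x)\tau^{x-4/3}$, with

$$\lambda(x)=2^{4/3}c_0\,\frac{\Gamma(\frac13)}{\Gamma(\frac23)}\,\frac{\Gamma(1+\frac x2)\,\Gamma(\frac76-\frac x2)}{\Gamma(\frac12-\frac x2)\,\Gamma(\frac13+\frac x2)}=\lambda(\tfrac13-x).$$

Thus $\ell(\alpha)=\lambda(\frac16)-\lambda(\frac16-\frac\alpha2)$. Evaluating the gamma functions gives $\lambda(\frac16)\approx1.011\,c_0$ and $\lambda(-\frac{13}{12})\approx-1.592\,c_0$, so $\ell(\frac52)<2.61\,c_0$. Since $\ell$ is convex and $\ell(0)=0$,

$$c_0(\alpha+\tfrac13)-\ell(\alpha)\ge c_0/5\qquad\text{for }0\le\alpha\le\tfrac52.$$

At large $\tau$ the second integrand of (B2) is $(c_0(\alpha+\frac13)+o(1))\tau^{-4/3}\phi^2$. Fix $\eta$ small and $\tau_0$ large. Since $W\le\tau^{5/2}$, the range $\tau\le\tau_0$ contributes $O(1)$. Hence

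$$\frac{c_0}{10}\int_{\tau_0}^\infty W\tau^{-4/3}\varphi^2\le C+\int_{\tau_0}^\infty W|\varphi r|.$$

The left side is finite, and $\int_1^\infty\tau^{5/2+4/3}r^2<\infty$. Applying Cauchy-Schwarz and letting $T\to\infty$ gives $\int_1^\infty\tau^{7/6}\varphi^2<\infty$.

On $1\le u\le2$, the function $u\mapsto\tau^{1/3}\varphi(\tau u)$ therefore has $L^2$ norm $O(\tau^{-3/4})$, and all its derivatives are bounded uniformly in $\tau$. By interpolation, the function and each of its derivatives are $O(\tau^{-7/10})$. Finally $F_*-c_0\tau^{-1/3}=O(\tau^{-4/3})$ with the corresponding derivative bounds, and the range $\tau\le1$ is covered by Step 1. ∎
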